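# Compromise in Sequential Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a committee of $k$ members that searches among i.i.d. offers with free recall and a common discount factor. We look for the largest fraction of her own optimal payoff that every member can be guaranteed after every history, in the worst case over committees. If the members have the same tastes and each is certain of her own distribution of offers, this fraction is $1/(4\cos^2\frac{\pi}{k+2})$, and it is attained by a randomized voting rule. If they learn from the offers, two members suffice to push it down to $1/4$. If they agree on the distribution but differ in tastes, we again find the exact fraction, which is approximately $1/(k+2\sqrt k)$. In that case rules that ignore the order of past offers guarantee only about $1/(4k)$.

## 1 Introduction

The paper studies sequential search by a group whose members disagree. For example, consider a board that interviews candidates one by one and can return to any of them. One director would hire the best candidate seen so far. Another expects that somebody far better will apply. A third ranks the candidates differently. The board needs a procedure that each director can live with, at the start and at every later meeting.

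At the start a compromise is easy. One can secretly draw one of the $k$ members and follow her optimal rule, which gives everyone $1/k$ of her optimal payoff. This compromise does not last. Once the search continues past an offer that a member would have accepted, she knows that she has not been drawn, and her guarantee is gone.

Schlag and Zapechelnyuk (2016, 2021) evaluate a search rule by the fraction of the optimal payoff that it secures after every history and under every prior. They show that $1/4$ can be secured, and that this is the best possible when the outside option is negligible. They propose their rule as a compromise among Bayesians with different priors. But a board does not contain every prior. It has a few members, whose views may be known. We ask how good a compromise among $k$ given people can be, and how the answer depends on what they disagree about.

Suppose first that the members have common tastes and are *experts*, meaning that each is certain of some distribution of offers. The best ratio that can be guaranteed for all such committees is
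$$\rho_k=\frac{1}{4\cos^2\frac{\pi}{k+2}}.$$
It equals $1/2$ for two members and $1/3$ for four, and it decreases to $1/4$. The rule that attains it needs no information about beliefs. Each member may at any time cast an irrevocable vote to stop, and the search stops with a probability that depends on the number of votes. A member who votes when she would have stopped on her own secures the ratio $\rho_k$, however the others vote.

If the members learn from the offers, the advantage of a small committee disappears. What counts is then the number of distributions that the members consider possible. Two Bayesians who entertain $n$ distributions can be as hard to reconcile as $n$ experts. So the constant $1/4$ cannot be improved even for two known priors.

Our most involved result concerns experts who agree on the distribution but differ in tastes. Nobody can now be promised more than $1/k$, even at the start. We determine the exact ratio $\tau_k$ that can be maintained after every history, and show that $1/\tau_k=k+2\sqrt k+O(k^{1/6})$. In a large committee it therefore costs almost nothing to keep the compromise acceptable throughout the search. To achieve this, the rule must remember the order in which offers arrived. We also solve the problem for stationary rules, and find that they asymptotically lose a factor of four. This contrasts with individual robust search, where stationarity is without loss. For experts who differ in both beliefs and tastes we obtain only bounds, which are within a factor of two of each other.

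The closest work is Schlag and Zapechelnyuk (2016, 2021). We take from them the criterion, the reduction of priors to single distributions, and the use of rare and very valuable offers as worst cases. Their bounds concern a single searcher and rich sets of priors. The literature on search by committee (Albrecht, Anderson and Vroman 2010; Compte and Jehiel 2010) analyzes equilibria under given majority requirements, whereas we optimize a guarantee over all rules. The requirement of a fair share for each member appears in static collective choice in Bogomolnaia, Moulin and Stong (2005). Dütting, Feldman and Molina (2026) study fairness among the arriving agents in optimal stopping. AmaniHamedani et al. (2026) study how the ratio to a prophet depends on the number of possible distributions. Neither imposes a guarantee after every history. On the technical side, the constant $\rho_k$ is classical in the theory of chain sequences (Wall 1948; Chihara 1978). Our rule for different tastes uses promises as state variables, as in Spear and Srivastava (1987), and a multilinear extension, as in Owen (1972).

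## 2 Model

### 2.1 Preliminaries

A committee $K=\{1,\dots,k\}$ receives an infinite sequence of i.i.d. offers $x_1,x_2,\dots$ An offer is a vector in $[0,1]^k$, whose coordinate $x^i$ is its value to member $i$. There is an outside option $x_0\in(0,1]^k$. At each stage $t=0,1,\dots$ the committee either continues, or stops and chooses one of the options $x_0,\dots,x_t$. If it chooses $o$ at stage $t$, member $i$ obtains $\delta^t o^i$, where $\delta\in(0,1)$. Never stopping yields zero. We write
$$\nu=\frac{\delta}{1-\delta}.$$

A history is a list $h=(x_1,\dots,x_t)$, and $hx$ denotes $h$ followed by $x$. The *search value* of member $i$ is $y^i(h)=\max\{x_0^i,\dots,x_t^i\}$. Her *favorite* is the option that attains it, with ties broken lexicographically. The committee has *common tastes* if all coordinates of every option are equal. In that case we treat options as numbers.

A *search rule* $p$ specifies measurably, for each history, the probability of stopping with each available option. The total stopping probability is denoted by $p(h)$. A rule is *stationary* if it depends only on the set of offers received, and not on their order or frequency.

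### 2.2 Beliefs

An *environment* is a distribution $F$ of offers. Let $U_i^p(F,h)$ be the expected payoff of member $i$ from rule $p$, discounted to history $h$, when future offers are drawn from $F$. Let $V_i(F,h)=\sup_pU_i^p(F,h)$. It is well known (McCall 1970; Schlag and Zapechelnyuk 2021, Section 2.5) that $V_i(F,h)=\max\{y^i(h),c_i\}$, where the cutoff $c_i$ solves $c_i=\nu\,\mathrm E_F[(x^i-c_i)^+]$. We will use this equation in the form
$$\nu\,\mathrm E_F\big[x^i\mathbf 1\{x^i\ge c_i\}\big]=(1+\lambda_i)c_i,\qquad\text{where }\lambda_i=\nu\Pr\nolimits_F(x^i\ge c_i).\tag{1}$$

An *expert* believes in one environment $F_i$ after every history. She is *satisfied* at $h$ if $y^i(h)\ge c_i$, with $c_i$ computed under $F_i$. A *Bayesian* has a prior over finitely many environments and updates it by Bayes' rule. For either type of member, $U_i^p(h)$ and $V_i(h)$ denote the payoff of $p$ and the optimal payoff under her current belief.

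Histories of probability zero play no role. Our guarantees hold for any posterior within the support of the prior. Our impossibility results use finitely many offers, each of which has positive probability in every environment that any member considers.

### 2.3 Performance criterion

The *guaranteed ratio* of rule $p$ is
$$R^p=\min_{i\in K}\ \inf_h\ \frac{U_i^p(h)}{V_i(h)}.$$
Fix $\delta$. A committee is described by its outside option and the beliefs of its members. The *value* of a class of committees is the infimum of $\sup_pR^p$ over the class. So the rule may be tailored to the committee, and the worst case is taken over beliefs and outside options. None of the values found below depends on $\delta$.

## 3 Different Beliefs

In this section the committee has common tastes.

### 3.1 Experts

A *voting rule* is given by numbers $0=s_0<s_1<\dots<s_k=1$. At any stage, after seeing the offer, each member may cast a vote that cannot be withdrawn. When $j$ votes have been cast in total, the search stops with probability
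$$p_j=\frac{(1-\delta)s_j}{1-\delta s_j}.\tag{2}$$
If this probability is used forever, the expected discount factor at the time of stopping is $s_j$. An expert votes *sincerely* if she votes as soon as she is satisfied.

**Proposition 1.** *The value of the class of committees of $k$ experts with common tastes is $\rho_k$. It is attained under sincere voting by the voting rule that chooses the best option and has*
$$s_j=\frac{\sin j\varphi}{2\cos\varphi\,\sin(j+1)\varphi},\qquad\varphi=\frac{\pi}{k+2}.\tag{3}$$
*Under this rule a sincere member obtains at least $\rho_k$ times her optimal payoff after every history, however the others vote.*

The proof is in the Appendix. The idea is as follows. Suppose that $j$ members have voted, and consider a member who is waiting for a rare and very valuable offer. Early stopping leaves her the fraction $1-s_j$ of her chance of seeing it. When it arrives she votes, and further delay leaves her the fraction $s_{j+1}$ of its value. So a ratio $r$ requires
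$$(1-s_j)s_{j+1}\ge r,\qquad j=0,\dots,k-1.\tag{4}$$
Each concession to one member forces a larger concession to the next. The largest $r$ for which the sequence stays within $[0,1]$ is $\rho_k$. The proof shows that rules which depend on the entire history cannot escape these inequalities.

For example, with four members and $\delta=0.9$, the search stops with probability $1/21$, $1/11$, $1/6$ and $1$ after one, two, three and four votes. Everyone is guaranteed $1/3$. By comparison, when $k\ge2$, a rule that stops exactly when a fixed number of sincere votes is reached guarantees nothing. Note that sincere voting secures the guarantee, but need not be an equilibrium.

### 3.2 Bayesians

An expert who is satisfied remains so. A Bayesian may be encouraged by a good offer and wish to resume the search. This makes a large difference.

**Proposition 2.** *Let $k\ge2$ and $n\ge2$. Consider committees of $k$ Bayesians with common tastes, whose priors involve at most $n$ environments in total. The value of this class is $\rho_n$. Without a bound on $n$, the value is $1/4$ for every $k\ge2$.*

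The guarantee is obtained by giving one vote to each environment. For the converse we construct two Bayesians who take turns in being optimistic. Whenever the offer that one of them was waiting for arrives, the other concludes that a much better one may exist. Together they reproduce all $n$ inequalities in (4). Their priors have the same support.

## 4 Different Tastes

We now consider experts who may rank the offers differently. The rule must also decide which offer to take.

### 4.1 Optimal performance

Let $\tau_k$ be the number $r>0$ for which the sequence
$$s_0=0,\qquad s_{j+1}=jr+\frac{r}{1-s_j}\tag{5}$$
satisfies $s_1,\dots,s_{k-1}<1$ and $s_k=1$. It exists and is unique by Lemma A1.

**Proposition 3.** *The value of the class of committees of $k$ experts with a common belief and arbitrary tastes is $\tau_k$. Moreover,*
$$\frac1{(1+\sqrt k)^2}<\tau_k\le\frac1k\qquad\text{and}\qquad\frac1{\tau_k}=k+2\sqrt k+O(k^{1/6}).$$

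To understand (5), suppose that each member cares only for one rare offer, and that $j$ of these offers have arrived. The member whose offer comes next must receive the share $r/(1-s_j)$, to compensate her for having risked an early stop. The earlier $j$ members need only $r$ each, since their waiting is sunk. So the latest member receives a bonus, and the earlier bonuses are cancelled.

The difficulty is to attain this bound in every environment. When good offers are rare, a bonus is unlikely to be cancelled before it is paid. When they are frequent, members foresee the cancellation and require larger bonuses. On the other hand, a member who expects a good offer soon runs little risk and requires a smaller one. The following rule balances these effects.

### 4.2 An optimal rule

Let $F$ be the common belief and write $\tau=\tau_k$. With $s_j$ given by (5) for $r=\tau$, put $b_j=s_j-j\tau$. Then $b_0=0$ and $b_{j+1}=\tau s_j/(1-s_j)$, so $b_j$ is nondecreasing in $j$.

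Let $\xi_1,\dots,\xi_k$ be independent Bernoulli variables with means $\theta_i=\lambda_i/(1+\lambda_i)$. When $S$ is the set of satisfied members, the *bonus budget* is
$$B(S)=\mathrm E\big[b_{N}\big],\qquad N=|S|+\sum_{i\notin S}\xi_i.$$
Thus a member who is still waiting is counted as satisfied with probability $\theta_i$. The budget is nondecreasing in $S$. For $S\ne K$ and $i\notin S$ define
$$Q(S)=\min_{l\notin S}\frac{(1+\lambda_l)B(S\cup\{l\})}{\tau},\qquad d_i(S)=\frac{\tau Q(S)}{1+\lambda_i}.\tag{6}$$
Note that $d_i(S)\le B(S\cup\{i\})$.

The rule attaches a bonus $\beta(o)\ge0$ to each offer received. Initially there are no bonuses. Suppose that an offer arrives when the satisfied set is $S$, and let $J$ be the set of members who become satisfied by it. If $J$ is empty, the offer gets no bonus and we put $\gamma=1$. Otherwise it gets the bonus $d_J=\max_{i\in J}d_i(S)$, and all older bonuses are multiplied by
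$$\gamma=\min\left\{1,\frac{B(S\cup J)-d_J}{B(S)}\right\},$$
with $\gamma=1$ if $B(S)=0$. Since $d_J\le B(S\cup J)$, the sum of the bonuses never exceeds the current budget. Let $L(S)=\nu\,\mathrm E_F[1-\gamma]$, which measures how fast bonuses are expected to be written down.

It remains to describe stopping. If $S\neq K$, write $Q=Q(S)$ and $L=L(S)$, and assign weights to the options:

- for each member of $S$, add the weight $\tau(1+Q)$ to her favorite;
- add the weight $(1+Q+L)\beta(o)$ to each offer $o$;
- add to the outside option whatever is needed to bring the total to $Q$.

Each option is chosen with probability equal to its weight divided by $1+\nu+Q$. The following lemma shows that the last step is possible.

**Lemma 1.** *For every $S\neq K$,*
$$|S|\,\tau\,(1+Q(S))+B(S)\,(1+Q(S)+L(S))\le Q(S).$$

If $S=K$, the rule stops for sure. It gives probability $\tau$ to the favorite of each member, a further $\beta(o)$ to each offer $o$, and the rest to the outside option. This is possible because $k\tau+B(K)=s_k=1$.

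### 4.3 Simple rules

The above rule uses both the environment and the order of past offers. A simpler procedure is to use a voting rule and, upon stopping, to choose the favorite of a voter drawn uniformly at random. This turns out to be optimal among stationary rules.

Define the Hermite polynomials by $H_0=1$, $H_1(\zeta)=\zeta$ and $H_{j+1}(\zeta)=\zeta H_j(\zeta)-jH_{j-1}(\zeta)$. Let $\kappa_k=\zeta^{-2}$, where $\zeta$ is the largest zero of $H_{k+1}$.

**Proposition 4.** *If only stationary rules are allowed, the value of the class of committees of $k$ experts with arbitrary tastes is $\kappa_k$, whether or not beliefs are required to be common. It is attained by the above procedure with $s_{j+1}=(j+1)\kappa_k/(1-s_j)$ and sincere voting. Moreover, $\kappa_k/\tau_k\to1/4$ as $k\to\infty$.*

A stationary rule cannot tell who was satisfied last, so it has to pay the bonus to everyone. The table below compares the three values.

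| $k$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Different beliefs, $\rho_k$ | 1 | 0.500 | 0.382 | 0.333 | 0.308 | 0.268 |
| Different tastes, $\tau_k$ | 1 | 0.382 | 0.237 | 0.175 | 0.139 | 0.072 |
| Different tastes, stationary rules, $\kappa_k$ | 1 | 0.333 | 0.184 | 0.123 | 0.090 | 0.037 |

Finally, the order of votes is useful even when the rule knows nothing about beliefs.

**Proposition 5.** *The value of the class of committees of $k$ experts with arbitrary beliefs and tastes lies between $1/(2k-1)$ and $\tau_k$. The lower bound is attained by a voting rule in which the chance that a voter's favorite is chosen depends on the order of the votes.*

We do not know the exact value of this last class.

## Appendix

We begin with four auxiliary results.

**Lemma A1.** *Let $A_j\ge0$ and $D_j>0$ be nondecreasing sequences. Consider the recursion*
$$s_0=0,\qquad s_{j+1}=r\Big(A_j+\frac{D_j}{1-s_j}\Big).$$
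*There is a unique $r^*>0$ for which $s_1,\dots,s_{k-1}<1$ and $s_k=1$, and at $r^*$ the sequence is strictly increasing. All of $s_1,\dots,s_k$ are below $1$ if and only if $r<r^*$. Moreover, if $\sigma_0,\dots,\sigma_k\in[0,1]$ satisfy $(1-\sigma_j)(\sigma_{j+1}-rA_j)\ge rD_j$ for all $j<k$, then $r\le r^*$.*

*Proof.* We use induction on $k$. Consider the interval of $r\ge0$ on which $s_1,\dots,s_{k-1}<1$. On this interval $s_k$ is continuous and strictly increasing in $r$, starts at $0$, and is unbounded. This gives $r^*$ and its characterization. Monotonicity in $j$ follows by induction from $s_1>s_0$.

For the last claim suppose that $r>r^*$. The inequalities imply $\sigma_j<1$ for $j<k$. By induction they imply $\sigma_j>s_j(r^*)$ for $j\ge1$. Hence $\sigma_k>1$, a contradiction. ∎

**Lemma A2.** *Fix a member $i$, an environment $F$, a rule $p$ and a bounded measurable function $w$ on histories. Suppose that at each history one of the following holds.*

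*(a) The rule stops for sure, and the expected value to $i$ of the chosen option is at least $w(h)$.*

*(b) The rule chooses each option $o$ with probability $q(o)/(1+\nu+Q)$, where $Q=\sum_oq(o)$, and*
$$(1+\nu+Q)\,w(h)\le\sum_oq(o)\,o^i+\nu\,\mathrm E_F[w(hx)].\tag{7}$$

*Then $U_i^p(F,h)\ge w(h)$ for all $h$.*

*Proof.* In case (b) we have $\delta(1-p(h))=\nu/(1+\nu+Q)$, so $U_i^p$ satisfies (7) with equality. Let $M=\sup_h(w(h)-U_i^p(F,h))^+$. The two cases give $M\le\delta M$, so $M=0$. ∎

**Lemma A3.** *Consider a voting rule and a sincere expert $i$. Suppose that, once she has voted, she holds a share $g\in[0,1]$ with the following properties.*

*(i) If the search stops with $j$ votes cast, her favorite is chosen with probability at least $g/s_j$.*

*(ii) The share never decreases.*

*(iii) If $j$ votes were cast at stages before the one at which she votes, then $g\ge r/(1-s_j)$.*

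*Then $U_i^p(h)\ge rV_i(h)$ at every history, however the others vote.*

*Proof.* Include the votes in the history. Put $w=gy^i$ if she has voted and $w=rc_i$ otherwise. Then $w\ge rV_i$. With $k$ votes, case (a) of Lemma A2 applies by (i). With $j<k$ votes, (2) says that $p_j=Q/(1+\nu+Q)$ for $Q=s_j/(1-s_j)$.

If she has voted, the weight on her favorite is at least $Qg/s_j=(1+Q)g$, and $w$ cannot decrease. This gives (7).

If she has not voted, she will vote at the next stage exactly when $x^i\ge c_i$, and her share will then be at least $r(1+Q)$. By (1),
$$\nu\,\mathrm E[w(hx)]\ge(\nu-\lambda_i)rc_i+r(1+Q)(1+\lambda_i)c_i\ge(1+\nu+Q)rc_i.\qquad∎$$

The next lemma is used for all upper bounds. Fix an arbitrary rule $p$, and let $h0^t$ be $h$ followed by $t$ zero offers. Put
$$\pi_t=\prod_{m<t}\big(1-p(h0^m)\big),\qquad\sigma(h)=\sum_{t\ge0}\delta^t\pi_t\,p(h0^t).$$
Define $\sigma(h,z)$ by the same sum, with $p(h0^t)$ replaced by the probability of stopping with option $z$. Then $\sum_z\sigma(h,z)\le\sigma(h)\le1$. Since $\pi_tp(h0^t)=\pi_t-\pi_{t+1}$, summation by parts gives
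$$\sum_{t\ge0}\delta^{t+1}\pi_{t+1}=\nu\,(1-\sigma(h)).\tag{8}$$
Fix a small $\varepsilon>0$ and an integer $T$ with $\delta^T\le\varepsilon$. Let $C=1+2/\nu+(k^2+1)\nu$.

**Lemma A4.** *Let $G$ yield the offer $z$ with probability $\varepsilon$, and a nonzero offer with probability at most $k\varepsilon$. Let $z^i=v>0$. Suppose that every option other than $z$ that is available at $h$, or possible under $G$, is worth at most $\varepsilon^2v$ to member $i$. Suppose also that $U_i^p(G,h)\ge rV_i(G,h)-\varepsilon^2v$ for some $r\in[0,1]$.*

*(a) If $z$ is not available at $h$, then $(1-\sigma(h))\,\sigma(h0^tz,z)\ge r-C\varepsilon$ for some $t<T$.*

*(b) If $z$ is available at $h$, then $\sigma(h,z)\ge r-C\varepsilon$.*

*Proof.* Options other than $z$ contribute at most $\varepsilon^2v$ to her payoff. The expected discount factor at the first nonzero offer after $h$ is at most $k\nu\varepsilon$. At the second it is at most $(k\nu\varepsilon)^2$.

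(a) If $z$ is chosen before the second nonzero offer arrives, then $z$ was the first one. Let $M=\max_{t<T}\sigma(h0^tz,z)$. Using (8),
$$\begin{aligned}\frac{U_i^p(G,h)}{v}&\le\varepsilon^2+(k\nu\varepsilon)^2+\varepsilon\sum_{t\ge0}\delta^{t+1}\pi_{t+1}\,\sigma(h0^tz,z)\\&\le\varepsilon^2+(k\nu\varepsilon)^2+\nu\varepsilon(1-\sigma(h))M+\nu\varepsilon\delta^T.\end{aligned}$$
Waiting for $z$ gives $V_i(G,h)/v\ge\nu\varepsilon/(1+\nu\varepsilon)\ge\nu\varepsilon(1-\nu\varepsilon)$. Combine these bounds and divide by $\nu\varepsilon$.

(b) Here $V_i(G,h)\ge v$ and $U_i^p(G,h)/v\le\varepsilon^2+k\nu\varepsilon+\sigma(h,z)$. The claim follows because $2+k\nu\le C$. ∎

**Proof of Propositions 1 and 2.**

*Step 1: the guarantees.* The identity $2\cos\varphi\sin(j+1)\varphi=\sin j\varphi+\sin(j+2)\varphi$ turns (3) into
$$1-s_j=\frac{\sin(j+2)\varphi}{2\cos\varphi\,\sin(j+1)\varphi}.$$
Hence $(1-s_j)s_{j+1}=\rho_k$, $s_j<1$ for $j<k$, and $s_k=1$. So $\rho_k$ is the number $r^*$ of Lemma A1 for $A_j=0$ and $D_j=1$. Apply Lemma A3, taking as the share the number $s_j$ that corresponds to the current count of votes. This proves the guarantee in Proposition 1.

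For Proposition 2, list the environments as $F_1,\dots,F_n$, with repetitions if necessary. Use the rule for $n$ sincere experts with these beliefs. For any posterior $\mu$,
$$U^p(\mu,h)=\sum_l\mu(F_l)U^p(F_l,h)\ge\rho_n\sum_l\mu(F_l)V(F_l,h)\ge\rho_nV(\mu,h).$$

*Step 2: the committees.* Fix $n$, with $n=k$ for Proposition 1. Let $z_j=\varepsilon^{2(n-j)}$ for $j=0,\dots,n$, and let $x_0=z_0$. For $j=1,\dots,n$, let $G_j$ yield $z_j$ with probability $\varepsilon$ and zero otherwise. For small $\eta>0$, let $F_j$ put probability

- $\eta$ on each of $z_1,\dots,z_{j-1}$,
- $\varepsilon$ on $z_j$,
- $\eta^{3n}$ on each of $z_{j+1},\dots,z_n$,

and the rest on zero. Let $\mathcal H_j$ be the finite set of histories $0^{t_1}z_1\cdots0^{t_j}z_j$ with $t_1,\dots,t_j<T$. The set $\mathcal H_0$ contains only the empty history.

For Proposition 1, let expert $j$ believe in $F_j$.

For Proposition 2, take two Bayesians, called odd and even, and let any further members be copies of them. Each gives $F_l$ a prior weight proportional to $\eta^l$ if $l$ has her parity, and proportional to $\eta^{3n}$ otherwise. Consider a history in $\mathcal H_{j-1}$ and the member with the parity of $j$. As $\eta\to0$, the product of this weight and the likelihood is

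- of exact order $\eta^{2j-1}$ for $F_j$;
- $O(\eta^{2j+1})$ for $F_l$ with $l\ge j+2$ of the same parity;
- $O(\eta^{3n})$ for $F_l$ of the other parity;
- $O(\eta^{3n})$ for $F_l$ with $l\le j-2$, because the history contains $z_{j-1}$.

So her posterior probability of $F_j$ tends to one.

In both committees, therefore, at each history in $\mathcal H_{j-1}$ some member has a belief that concentrates on $F_j$, and $F_j\to G_j$ in total variation. Changing the environment by $\eta'$ in total variation changes the payoff of any rule by at most $\sum_{t\ge1}\delta^t\eta'=\nu\eta'$, as one sees by coupling the offers. So her payoffs converge to those under $G_j$ uniformly over rules. We can thus fix $\eta$ such that every rule $p$ satisfies
$$U^p(G_j,h)\ge R^p\,V(G_j,h)-\varepsilon^2z_j\qquad\text{for all }j\le n\text{ and }h\in\mathcal H_{j-1}.$$

*Step 3: the bound.* Fix a rule and put $r=R^p-C\varepsilon$. Start from the empty history $h_0$ and apply Lemma A4(a) repeatedly. This gives histories $h_j\in\mathcal H_j$ with
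$$(1-\sigma(h_{j-1}))\,\sigma(h_j)\ge r,\qquad j=1,\dots,n.$$
By Lemma A1, $R^p\le\rho_n+C\varepsilon$. Let $\varepsilon\to0$. The last claim of Proposition 2 follows since $\rho_n$ decreases to $1/4$.

Finally, a rule that stops exactly when a fixed number of sincere votes is reached has $\sigma(h_1)\in\{0,1\}$. The inequalities for $j=1,2$ then give $R^p\le C\varepsilon$, as claimed in Section 3.1. ∎

**Proof of Lemma 1.** Fix $S\ne K$, drop it from the notation, and write $B_i=B(S\cup\{i\})$. All sums are over $i\notin S$.

We first bound $BL$. If the next offer satisfies a nonempty set $J$, then $B(1-\gamma)=(B+d_J-B(S\cup J))^+$. Take $i\in J$ with $d_i=d_J$. Since $B(S\cup J)\ge B_i$, this expression is at most $(B+d_i-B_i)^+$. Hence
$$BL\le\sum_i\lambda_i\,(B+d_i-B_i)^+.$$
Let $N_i=N-\xi_i$, which is at most $k-1$ and is independent of $\xi_i$. Let $\Delta_i=\mathrm E[b_{N_i+1}-b_{N_i}]$. Then
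$$B_i=\mathrm E[b_{N_i+1}],\qquad0\le\Delta_i\le B_i,\qquad B=B_i-(1-\theta_i)\Delta_i.$$
Also $d_i=(1-\theta_i)\tau Q$ and $\lambda_i(1-\theta_i)=\theta_i$. So the $i$-th term of the sum equals $\theta_i(\tau Q-\Delta_i)^+$.

Let $m$ attain the minimum in (6). Then $(1-\theta_m)\tau Q=B_m$, so $\tau Q\ge\Delta_m$. With $\Theta=\sum_i\theta_i$ we obtain
$$BL\le\Theta\tau Q-\theta_m\Delta_m.\tag{9}$$

Next put $u_j=1-s_j=1-j\tau-b_j$. These numbers are positive for $j<k$ and zero for $j=k$. Let $\bar u=\mathrm E[u_N]$ and $u'=\mathrm E[u_{N_m}]$. The definition of $B$ gives the first relation below, and conditioning on $\xi_m$ gives the other two:
$$|S|\tau+B=1-\bar u-\Theta\tau,\qquad u'=\bar u+\theta_m(\tau+\Delta_m),\qquad\bar u\ge(1-\theta_m)u'.$$
Together with (9), these yield
$$\begin{aligned}Q-(1+Q)(|S|\tau+B)-BL&\ge(1+Q)\bar u-1+\Theta\tau+\theta_m\Delta_m\\&\ge Q\bar u+u'-1\\&\ge\big(1+(1-\theta_m)Q\big)u'-1\\&=\big(1+B_m/\tau\big)u'-1.\end{aligned}$$
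Since $1+b_{j+1}/\tau=1/u_j$, the last expression equals $\mathrm E[1/u_{N_m}]\,\mathrm E[u_{N_m}]-1$. This is nonnegative by Jensen's inequality. ∎

**Proof of Proposition 3.**

*Step 1: the guarantee.* For the rule of Section 4.2 and a member $i$, define
$$w(h)=\begin{cases}\tau y^i(h)+\sum_o\beta(o)\,o^i,&\text{if }i\in S,\\ \tau c_i,&\text{if }i\notin S.\end{cases}$$
This function is bounded and satisfies $w\ge\tau V_i$. We verify the conditions of Lemma A2. If $S=K$, case (a) holds by construction. So let $S\neq K$.

Suppose that $i\in S$, and put $Z=\sum_o\beta(o)o^i$. The weights give
$$\sum_oq(o)o^i\ge(1+Q)\tau y^i+(1+Q+L)Z.$$
Her search value cannot fall, and old bonuses are multiplied by $\gamma$. Hence
$$\nu\,\mathrm E[w(hx)]\ge\nu\tau y^i+(\nu-L)Z.$$
Adding the two inequalities gives (7).

Suppose that $i\notin S$. If $x^i\ge c_i$, the new offer gets a bonus of at least $d_i$, so $w(hx)\ge(\tau+d_i)x^i$. Otherwise $w(hx)=\tau c_i$. By (1) and (6),
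$$\nu\,\mathrm E[w(hx)]\ge(\nu-\lambda_i)\tau c_i+(\tau+d_i)(1+\lambda_i)c_i=(1+\nu+Q)\tau c_i.$$
So (7) holds again, and $R^p\ge\tau_k$.

*Step 2: the upper bound.* Let $x_0=(\varepsilon^2,\dots,\varepsilon^2)$. Let the common belief $G$ yield each unit vector $e_1,\dots,e_k$ with probability $\varepsilon$, and zero otherwise. Fix a rule and put $r=R^p-C\varepsilon$. We may assume that $r>0$.

Let $h_0$ be empty, and suppose that the nonzero offers in $h_j$ are $e_1,\dots,e_j$. Lemma A4(a), applied to member $j+1$, gives a history $h_{j+1}=h_j0^te_{j+1}$ with
$$(1-\sigma(h_j))\,\sigma(h_{j+1},e_{j+1})\ge r.$$
Lemma A4(b) gives $\sigma(h_{j+1},e_i)\ge r$ for each $i\le j$. Therefore
$$(1-\sigma(h_j))\,(\sigma(h_{j+1})-jr)\ge r.$$
Lemma A1 with $A_j=j$ and $D_j=1$ gives $R^p\le\tau_k+C\varepsilon$. Let $\varepsilon\to0$.

*Step 3: the estimates.* In terms of $u_j=1-s_j$, recursion (5) reads $u_{j+1}=1-jr-r/u_j$. For $r=(1+\sqrt k)^{-2}$ we have $1-(k-1)r=2\sqrt r$. By induction, $u_j\ge\sqrt r$ for all $j\le k$. So $r<\tau_k$ by Lemma A1. The bound $\tau_k\le1/k$ follows from $b_k\ge0$.

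Now let $r=\tau_k$, fix $1\le m\le k$, and put $W=1-(k-m)r>0$. For $j\ge k-m$ we have $0\le u_j\le W$ and, if $j<k$, also $u_{j+1}\le W-r/u_j$. So the $m+1$ numbers $\sigma_j=1-u_j/W$ lie in $[0,1]$ and satisfy $(1-\sigma_j)\sigma_{j+1}\ge r/W^2$. By Lemma A1, $r/W^2\le\rho_m$. Using $r\le1/k$, we obtain
$$\frac1r\ge k-m+\frac{2}{\sqrt r}\cos\frac{\pi}{m+2}\ge k+2\sqrt k-m-\frac{\pi^2\sqrt k}{m^2}.$$
Take $m=\lceil k^{1/6}\rceil$ and combine this with $1/\tau_k<k+2\sqrt k+1$. ∎

**Proof of Proposition 4.** Consider Lemma A1 with $A_j=0$ and $D_j=j+1$. Put $\zeta=r^{-1/2}$. By induction, as long as the earlier terms are below one,
$$1-s_j=\frac{H_{j+1}(\zeta)}{\zeta H_j(\zeta)}.$$
So $H_{k+1}(r^{-1/2})$ is positive for $r<r^*$ and zero for $r=r^*$. Hence $r^*=\kappa_k$.

Under the proposed procedure, when $j$ votes have been cast each voter holds the share $s_j/j=\kappa_k/(1-s_{j-1})$. This is increasing in $j$, so Lemma A3 gives the guarantee for arbitrary beliefs. Under sincere voting the procedure is stationary.

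For the converse, take the committee from Step 2 of the previous proof and any stationary rule. Put $r=R^p-C\varepsilon$, and assume that $r>0$. Write $\sigma(S)$ and $\sigma(S,e_i)$ for the values of $\sigma$ at any history whose set of offers is $\{0\}\cup\{e_l:l\in S\}$. By Lemma A4(a),
$$\big(1-\sigma(S\setminus\{i\})\big)\,\sigma(S,e_i)\ge r\qquad\text{for every }i\in S.$$
Let $\sigma_j=\min_{|S|=j}\sigma(S)$. Take a set $S$ that attains $\sigma_{j+1}$ and sum over its members. This gives $(1-\sigma_j)\sigma_{j+1}\ge(j+1)r$. By Lemma A1, $R^p\le\kappa_k+C\varepsilon$. Let $\varepsilon\to0$.

Finally, for $r=1/(4k)$ induction gives $s_j\le1/2$ for all $j\le k$, so $\kappa_k>1/(4k)$. For $r=\kappa_k$, the last $m$ steps of the recursion satisfy $(1-s_j)s_{j+1}\ge(k-m+1)\kappa_k$. So $(k-m+1)\kappa_k\le\rho_m$. Letting first $k$ and then $m$ tend to infinity gives $k\kappa_k\to1/4$. By Proposition 3, $k\tau_k\to1$. ∎

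**Proof of Proposition 5.** The upper bound follows from Proposition 3. For the lower bound put $r=1/(2k-1)$, $u_0=1$ and $u_{j+1}=u_j-r/u_j$. Since $u_{j+1}^2\ge u_j^2-2r$, induction gives $u_j>0$ and $u_j^2\ge1-2jr\ge r$ for $j\le k-1$. In particular, $u_{k-1}\ge r/u_{k-1}$.

Use the voting rule with $s_j=1-u_j$ for $j<k$ and $s_k=1$. Order simultaneous votes by the index of the member. Give the $m$-th voter the permanent share $s_m-s_{m-1}$, which is at least $r/(1-s_{m-1})$. When the search stops with $j$ votes, choose her favorite with probability $(s_m-s_{m-1})/s_j$. The conditions of Lemma A3 hold, which proves the claim. ∎
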